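# The Scope of Utility Fairness in Multirate Multicast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which bandwidth allocations a multirate multicast network can reach by allocating utilities fairly, when the receivers of each session must share at most $k$ utility functions. The operator knows a feasible target allocation, chooses the utility functions, and wants a fair allocation that gives every receiver at least $1/\alpha$ of its target. For $N$ sessions and fixed $k$, we determine the order of the best worst-case $\alpha$. It is $N^{1/k}$ for maxmin fairness with strictly increasing utility functions. It is $(N/\log N)^{1/(2k-1)}$ if staircase utility functions are allowed and the operator may select among the maximally fair allocations. Staircases alone do not change the exponent $1/k$ of maxmin fairness. For $k=1$ the two values are $N$ and $N/(\ln N-2\ln\ln N+O(1))$. For $N^{-1/4}\le\epsilon\le1$, we show that $\Theta(\epsilon^{-1}\log N)$ utility functions are necessary and sufficient for $\alpha=1+\epsilon$. One fixed list of linear functions suffices for all topologies, capacities and targets.

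## 1 Introduction

A multirate multicast session delivers one layered signal to many receivers, possibly at different rates. Sarkar and Tassiulas [12] proposed to share the links of such a network by treating utilities fairly, where utility is a nondecreasing function of bandwidth. Their framework admits staircase functions, for which a maxmin fair allocation need not exist. For this reason they also use a weaker notion, maximal fairness.

The operator of such a network steers the allocation through the utility functions, so it is natural to ask how far the allocation can be steered. It is observed in [12] that every Pareto optimal allocation of a unicast network is maxmin fair for suitable linear utility functions. The same holds in a multirate network if every receiver has its own function. However, the model of [12] has one function per session, and then the observation fails. Let two sessions share two unit links, with one receiver of each session behind each link. A maxmin fair allocation divides both links in the same way. It cannot favor one session on the first link and the other session on the second.

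A session may have thousands of receivers, and a separate function for each amounts to prescribing all the rates. We consider the range between these extremes. Every session offers $k$ service classes, each with a utility function, and the operator puts every receiver in a class. The *loss* is the worst-case factor by which some receiver must fall short of a feasible target. How does the loss depend on $k$, and does the notion of fairness matter?

We first discuss earlier work. Maxmin fair allocation of strictly increasing utilities in unicast networks is due to Cao and Zegura [4]. As noted in [12], Low and Lapsley [8] have a counterpart of the above observation for total utility maximization. NUMFabric [9] steers a datacenter network by weighted maxmin fairness, with a separate weight for every flow. Rounding such weights to powers of $\alpha$ gives loss $\alpha$, but the number of classes is then logarithmic in the ratio of the largest to the smallest target rate. That ratio is unbounded even for two sessions. A similar ratio governs the geometric bins of [7] and [10], which approximate a given maxmin fair allocation. Chambers and Echenique [5] characterize the families of divisions of one resource that are exactly maxmin for one utility function per agent. Tradeoffs between efficiency and the number of priority levels or geometric thresholds are known in auctions [3] and voting [1]. We know of no earlier study of the loss considered here.

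For $N$ sessions and fixed $k$, we obtain the following orders of the loss. The constants do not depend on the topology, the capacities or the number of receivers.

| Fairness | Utility functions | Order of the loss |
|---|---|---|
| maxmin | strictly increasing | $N^{1/k}$ |
| maxmin | general | between $(N/\log N)^{1/k}$ and $N^{1/k}$ |
| maximal, allocation selected by the operator | general | $(N/\log N)^{1/(2k-1)}$ |

Thus, in the exponent, $k$ classes under maximal fairness are worth $2k-1$ classes under maxmin fairness. Informally, a class offers one rate at a given utility level under maxmin fairness. Under maximal fairness, a staircase offers both ends of a step. A badly placed capacity can waste one of these $2k$ rates, but it cannot waste more. We also sharpen the bounds for $k=1$, which is the model of [12], and find how many classes are needed for a loss close to one.

Section 2 describes the utility functions. Section 3 gives the network model and defines the loss. Section 4 presents two algorithms and states our theorems, and Section 5 proves them. Section 6 lists some open questions.

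## 2 Utility Functions

A *utility function* is specified by a closed unbounded set $B\subseteq[0,\infty)$ containing $0$, and a continuous, strictly increasing, unbounded function $u$ on $B$ with $u(0)=0$. We call the elements of $B$ *layers*. They are the cumulative rates at which a receiver may be served. For any $v\ge0$, let $\lfloor v\rfloor$ be the largest layer not exceeding $v$, and put $u(v)=u(\lfloor v\rfloor)$. These are the functions allowed by assumptions (1) to (5) of [12], with $B$ the range of the minimum bandwidth function.

A utility function is *strictly increasing* if $B=[0,\infty)$. If the positive layers are isolated, it is a staircase.

A *menu* is a list of $k$ utility functions, not necessarily distinct, which we call *classes*. Different sessions may have different menus. The source encodes one signal, and the class of a receiver determines the rates at which the receiver may truncate it.

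## 3 Network Model

There are at most $N$ sessions, where $N\ge2$, and $M$ receivers in all. Every session uses a fixed tree. Receiver $s$ belongs to session $\chi(s)$ and traverses a nonempty set of links $L_s$. Link $l$ has capacity $C_l>0$ and is traversed by the set of sessions $n(l)$. The receivers of session $i$ that traverse $l$ form the set $m(i,l)$. A vector $y$ of nonnegative receiver rates is *feasible* if
$$\sum_{i\in n(l)}\ \max_{s\in m(i,l)}y_s\le C_l\qquad\text{for every link } l .$$
The left side is the *load* of $l$. We impose no minimum or maximum rates on individual receivers, since these could encode the target directly.

Let receiver $s$ have the utility function $(B_s,u_s)$. An *allocation* is a feasible $y$ with $y_s\in B_s$ for all $s$. We restate the fairness notions of [11, 12] in terms of rates.

- An allocation $y$ is *maxmin fair* if, for every allocation $y'$ and every $s$ with $y'_s>y_s$, some $r$ has $y'_r<y_r$ and $u_r(y_r)\le u_s(y_s)$.
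- An allocation $y'$ is *fairer* than $y$ if there is an $s$ with $y'_s>y_s$ such that every $r$ with $y'_r<y_r$ has $u_r(y'_r)\ge u_s(y'_s)$.
- An allocation is *maximally fair* if no allocation is fairer.

A maxmin fair allocation is maximally fair. There is at most one maxmin fair allocation, whereas there may be many maximally fair ones [12].

A *target* is a feasible vector $x$ with positive components. Fix $N$, $k$ and a notion of fairness. A number $\alpha\ge1$ is *achievable* if, for every network and every target $x$, we can choose a menu for every session and a class for every receiver so that some fair allocation $y$ satisfies $y_s\ge x_s/\alpha$ for all $s$. The *loss* is the infimum of the achievable numbers. We denote it by

- $\alpha_{\rm inc}(N,k)$ for maxmin fairness with strictly increasing utility functions,
- $\alpha_{\rm mm}(N,k)$ for maxmin fairness with general utility functions,
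- $\alpha_{\rm mf}(N,k)$ for maximal fairness with general utility functions.

Clearly $\alpha_{\rm mf}\le\alpha_{\rm mm}\le\alpha_{\rm inc}$. The next example shows that $\alpha=1$ is never achievable.

*Example 3.1:* Two sessions share $2k^2+1$ unit links, with one receiver of each session behind each link. The targets on the links are $(a,1-a)$, for distinct values of $a$. Some three links, with values $a<a'<a''$, use the same pair of classes $u,\tilde u$. If $u(a')\le\tilde u(1-a')$, then $(a',1-a')$ is fairer than $(a,1-a)$. Otherwise it is fairer than $(a'',1-a'')$. So the target is not maximally fair.

## 4 Algorithms for Approaching a Target Allocation

Both algorithms are variants of progressive filling [2]. Their menus do not depend on the network or the target. Once a receiver is *saturated*, its rate is final.

**Algorithm A.** Let $\alpha>1$ satisfy
$$\alpha^{k-1}(\alpha-1)\ge N-1. \tag{1}$$
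Class $c\in\{0,\dots,k-1\}$ has the linear utility function $b\mapsto b/\alpha^c$. The algorithm maintains a level $t$ and a class $c_s$ for every receiver. An unsaturated receiver always has rate $y_s=\alpha^{c_s}t$. A receiver is *blocked* if some link on its path has load equal to capacity and the receiver has the largest rate of its session on that link.

1. Set $t=0$. All receivers are unsaturated and have class $k-1$.
2. Increase $t$ until some unsaturated receiver $s$ is blocked, or has $c_s>0$ and $y_s=x_s$.
3. Saturate all blocked receivers.
4. Decrease $c_s$ by one for every unsaturated $s$ with $c_s>0$ and $y_s=x_s$. Its rate falls to $x_s/\alpha$.
5. If an unsaturated receiver remains, go to step (2).

*Example 4.1:* Three sessions share a link of capacity $12$, the target is $(9,2,1)$, and $k=\alpha=2$. The third receiver changes class at $t=1/2$, and the second at $t=1$. The link fills at $t=3$, with rates $(6,3,3)$.

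**Algorithm B.** Let $\alpha>\sigma>1$ satisfy
$$\sigma^{2k-2}(\alpha-\sigma)\ge 1+\frac{N}{\ln\sigma}. \tag{2}$$
Session $i\in\{1,\dots,N\}$ uses the rates $G_i=\{\sigma^{n+i/N}:n\in\mathbb Z\}$. The layers of its class $c$ are $0$ and the rates with $n\equiv c\pmod k$. The utility of a layer is its bandwidth. Thus the staircases are interleaved both within a session and across sessions.

1. Let $y_s$ be the smallest element of $G_{\chi(s)}$ that is at least $x_s/\alpha$. All receivers are unsaturated.
2. Choose an unsaturated receiver $s$ of smallest rate. Multiply $y_s$ by $\sigma$ if the result is feasible. Otherwise saturate $s$.
3. If an unsaturated receiver remains, go to step (2).
4. Put every receiver in the class that has its rate as a layer.

**Theorem 1 (Maxmin Loss Theorem)** *Under (1), Algorithm A terminates in at most $kM$ iterations with a maxmin fair allocation $y\ge x/\alpha$. For all $N\ge2$ and $k\ge1$,*
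$$\frac{N^{1/k}}{35k}\le\alpha_{\rm inc}(N,k)\le N^{1/k}+1,\qquad \alpha_{\rm mm}(N,k)\ge\frac1{175k}\Big(\frac N{\ln N}\Big)^{1/k}.$$

**Theorem 2 (Maximal Fairness Loss Theorem)** *Under (2), Algorithm B terminates with a maximally fair allocation $y\ge x/\alpha$. For all $N\ge2$ and $k\ge1$,*
$$\frac1{350k}\Big(\frac N{\ln N}\Big)^{1/(2k-1)}\le\alpha_{\rm mf}(N,k)\le 8\Big(\frac N{\ln N}\Big)^{1/(2k-1)}.$$

**Theorem 3 (Number of Classes)** *Let $N$ be sufficiently large, and let $1+N^{-1/4}\le\alpha\le N$. In each of the three settings, the least $k$ for which $\alpha$ is achievable satisfies*
$$\frac{\ln N}{640\ln\alpha}\le k\le\frac{4\ln N}{\ln\alpha}.$$

**Theorem 4 (One Utility Function per Session)** *We have $\alpha_{\rm inc}(N,1)=\alpha_{\rm mm}(N,1)=N$. As $N\to\infty$,*
$$\alpha_{\rm mf}(N,1)=\frac{N}{\ln N-2\ln\ln N+O(1)}.$$

The lower bounds allow menus tailored to the network and the target, and they hold even if every receiver traverses only one shared link. For Algorithm A, it is enough that at most $N$ sessions traverse any one link.

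## 5 Proof of Theorems 1 to 4

The first subsection proves the upper bounds of Theorems 1 and 2. The second describes fair allocations on a single link. The remaining subsections complete the proofs.

### 5.1 Properties of the Algorithms

The first lemma rests on the fact that a receiver exceeds its target only in the lowest class, where it uses little bandwidth.

**Lemma 1** *Under (1), Algorithm A terminates in at most $kM$ iterations, and its output is maxmin fair and satisfies $y\ge x/\alpha$.*

**Proof of Lemma 1:** No load passes the capacity in step (2). At the moment it would do so, the link is full and an unsaturated receiver has the largest rate of its session there, so that receiver is blocked. Step (4) only lowers rates. Hence $y$ is always feasible. Every iteration saturates a receiver or lowers its class, and this happens at most $k$ times per receiver.

Let $s$ be saturated at level $t$ because of link $l$. For every other session $j\in n(l)$, choose a receiver $r_j\in m(j,l)$ whose rate is largest at that moment. These receivers are blocked, so they are saturated by the end of this step. Their rates are therefore final, their utilities are at most $t=u_s(y_s)$, and
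$$y_s+\sum_j y_{r_j}=C_l .$$
Any allocation that raises $s$ must lower some $r_j$. This proves maxmin fairness.

If $c_s<k-1$, then $y_s\ge x_s/\alpha$ by step (4). So let $c_s=k-1$, which gives $t=y_s/\alpha^{k-1}$. A receiver $r$ has $y_r\le x_r$ if $c_r>0$, and $y_r\le t$ if $c_r=0$. Since $x$ is feasible,
$$C_l\le y_s+\sum_j(x_{r_j}+t)\le y_s+C_l-x_s+(N-1)t .$$
By (1), $x_s\le y_s+(N-1)t\le\alpha y_s$. □

The next lemma shows that the receivers that stop $s$ in Algorithm B cannot give up a layer without falling below the next layer of $s$. Its last step is the generalized bottleneck argument of [12].

**Lemma 2** *Under (2), Algorithm B terminates, and its output is maximally fair and satisfies $y\ge x/\alpha$.*

**Proof of Lemma 2:** Initially $x_s/\alpha\le y_s<(\sigma/\alpha)x_s$, so $y$ is feasible. Feasibility is maintained, and rates only increase, each time by the factor $\sigma$. Hence the algorithm terminates with $y\ge x/\alpha$.

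Consider the moment when $s$ is saturated. Put $v=\sigma y_s$, and let $l\in L_s$ be a link that raising $s$ to $v$ would overload. For every other session $j\in n(l)$, choose $r_j\in m(j,l)$ of largest current rate. Then
$$\sigma y_s+\sum_j y_{r_j}>C_l. \tag{3}$$
These rates are final. Indeed, if $y_{r_j}<y_s$, then $r_j$ is already saturated. Otherwise, raising $r_j$ would add at least $(\sigma-1)y_s$ to $y_s+\sum_j y_{r_j}$, which is infeasible by (3).

Every $r_j$ either has its initial rate, or was last raised from a rate of at most $y_s$. The rates of the first kind sum to at most $(\sigma/\alpha)C_l$. The rates of the second kind, together with $v$, are distinct integer powers of $\sigma^{1/N}$ not exceeding $v$. Their sum is at most
$$\frac{v}{1-\sigma^{-1/N}}\le v\Big(1+\frac N{\ln\sigma}\Big)\le\sigma^{2k-2}(\alpha-\sigma)v .$$
Now (3) gives $C_l/\alpha<\sigma^{2k-2}v=\sigma^{2k-1}y_s$. A rate of the first kind is less than $\sigma C_l/\alpha$, and a rate of the second kind is at most $\sigma y_s$. In both cases,
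$$y_{r_j}<\sigma^{2k}y_s. \tag{4}$$

Suppose that $y'$ is fairer than the output, with $s$ the receiver in the definition. Consecutive layers of a class have ratio $\sigma^k$, so $y'_s\ge\sigma^ky_s$. By (3), some $r_j$ is lowered. By (4), $y'_{r_j}\le y_{r_j}/\sigma^k<y'_s$. Since utility equals bandwidth, this contradicts the definition of fairer. □

The value $\alpha=N^{1/k}+1$ satisfies (1), which gives the upper bound of Theorem 1. For Theorem 2, take $\sigma^{2k-1}=4kN/\ln N$ and $\alpha=2\sigma$. Since $\sigma^{2k-1}\ge\sqrt N$,
$$1+\frac N{\ln\sigma}\le1+\frac{(4k-2)N}{\ln N}\le\sigma^{2k-1}.$$
So (2) holds. The upper bound follows because $(4k)^{1/(2k-1)}\le4$.

### 5.2 General Properties of Fair Allocations on One Link

From now on, $\alpha$ is achievable. A *test* consists of a link of capacity $C$, a nonempty set $S$ of sessions, and demands $d_j>0$ for $j\in S$, with $\alpha\sum_j d_j\le C$. Given the menus, an *outcome* of the test is a choice of a class $(B_j,u_j)$ for every $j\in S$, together with a fair allocation $y$ of the link such that $y_j\ge d_j$ for all $j\in S$.

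The next lemma allows us to choose a test after seeing the menus, as long as it comes from a finite family fixed beforehand.

**Lemma 3** *For every finite family of tests, there are menus under which every test in the family has an outcome.*

**Proof of Lemma 3:** Take a separate link for every test. Join the source of each $j\in S$ to the tail of that link by a private link of capacity $C$. Put a receiver of $j$, with target $\alpha d_j$, at its head. This target is feasible, so there are menus and a fair allocation that meet all demands. The feasible set is a product over the tests. Hence the restriction of this allocation to any one test link is fair. □

A *cut* is an interval $D\subseteq[0,\infty)$ containing $0$. It plays the role of a common utility level. Cuts are totally ordered by inclusion. Given a scale $g>0$ and a class $(B,u)$, define
$$\begin{aligned}\mathrm{lo}(D)&=\sup\{b\in B: b\le g\text{ and }u(b)\in D\},\\ \mathrm{hi}(D)&=\inf\{b\in B: b>g\text{ or }u(b)\notin D\}.\end{aligned}$$
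Under maxmin fairness, the *markers* of a session are the $k$ values $\mathrm{lo}(D)$ of its classes. Under maximal fairness, they are the $2k$ values $\mathrm{lo}(D)$ and $\mathrm{hi}(D)$. We count markers with multiplicity. Every marker is nondecreasing in $D$.

The following lemma says that the small rates of a fair allocation are close to the markers of a single cut. We use it for the lower bounds of Theorems 1, 2 and 3.

**Lemma 4** *For every outcome $y$ and every $g>0$, there is a cut $D$ with the following properties.*

*(a) Every $j$ with $y_j\le g$ has a marker $z_j\le y_j$, and $\sum_{j:\,y_j\le g}(y_j-z_j)\le g$.*

*(b) If $y_j\ge2g$, then $u_j(g)\in D$. Under maxmin fairness, also $u_j(y_j)\in D$.*

**Proof of Lemma 4:** Call $(i,b)$ a *raise* if $b\in B_i$ and $y_i<b\le g$. We write $\mathrm{lo}_j$ and $\mathrm{hi}_j$ for the values of the class used by $j$.

First consider maxmin fairness. Let $D$ consist of all $t\ge0$ such that $t\le u_i(y_i)$ for every raise $(i,b)$. Let $E=\{j:u_j(y_j)\notin D\}$. If $E$ is nonempty, some raise $(i,b)$ has $u_i(y_i)<u_j(y_j)$ for all $j\in E$. If $\sum_{j\in E}y_j\ge g$, we could set these rates to zero and raise $i$ to $b$, contrary to maxmin fairness. So $\sum_{j\in E}y_j<g$, which gives (b). Every raise $(j,b)$ has $u_j(b)\notin D$. Hence $\mathrm{lo}_j\le y_j$, with equality if $y_j\le g$ and $j\notin E$. Thus (a) holds with $z_j=\mathrm{lo}_j$.

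Now consider maximal fairness. Let $D$ consist of all $t\ge0$ such that $t<u_i(b)$ for every raise $(i,b)$. Take a nonempty set $E$ of sessions and layers $b_j\le y_j$ with $u_j(b_j)\notin D$, for $j\in E$. We claim that
$$\sum_{j\in E}(y_j-b_j)<g. \tag{5}$$
Some raise $(i,b)$ has $u_i(b)\le u_j(b_j)$ for all $j\in E$, and $i\notin E$ because $b>y_i$. If (5) failed, then lowering every $j\in E$ to $b_j$ and raising $i$ to $b$ would give a fairer allocation. This proves the claim.

If (b) failed for $j$, then $E=\{j\}$ and $b_j=\lfloor g\rfloor$ would violate (5). For (a), let $y_j\le g$. If $u_j(y_j)\in D$, then $y_j=\mathrm{lo}_j$, and we take this as $z_j$. Otherwise take $z_j=\mathrm{hi}_j$, which is then the infimum of the layers $b_j\le y_j$ with $u_j(b_j)\notin D$. Passing to these infima in (5) gives (a). □

### 5.3 Proof of the Lower Bounds of Theorems 1 and 2

Put $(q,P)=(1,k)$ under maxmin fairness, and $(q,P)=(2,2k-1)$ under maximal fairness. In both cases a session has $q+P-1$ markers. Let $\beta=\lceil6P\alpha\rceil$, so that $6\le\beta\le7P\alpha$.

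Say that a scale $g$ *suits* a menu if the following holds. Whenever a class of the menu, a layer $y\in[2g,\beta g]$ of that class, and a cut $D$ satisfy the conclusion of Lemma 4(b), the menu has at least $q$ markers of size at least $g/2$.

The next lemma builds a test from groups of sessions with geometrically decreasing demands. Serving each group forces one more marker of the following group to be large, until the markers run out.

**Lemma 5** *Let $\Gamma$ be a finite set of scales such that every permitted menu is suited by some $g\in\Gamma$. Then $N<5\beta^P|\Gamma|$.*

**Proof of Lemma 5:** Suppose not. Given $g\in\Gamma$, put $v_p=g/(2\beta^p)$. Consider tests with capacity $\beta g$ and disjoint groups of sessions $S_0,\dots,S_P$. The group $S_0$ is one session with demand $2g$. For $p\ge1$, the group $S_p$ has $4\beta^p$ sessions with demand $2v_p$ each. The demands sum to $2g+4Pg\le\beta g/\alpha$, and at most $5\beta^P$ sessions are used. Apply Lemma 3 to all these tests, for all $g\in\Gamma$.

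Some $g\in\Gamma$ suits the menus of at least $5\beta^P$ sessions. Fix this $g$, and consider only those sessions. Let $U_p(j)$ be the set of cuts at which session $j$ has at least $q+p$ markers of size at least $v_p$. Since markers are monotone, the sets $U_p(j)$ for a fixed $p$ are nested. For $p=0,\dots,P$ in turn, form $S_p$ from the unused sessions with the smallest sets $U_p(j)$. Then
$$U_{p-1}(j)\subseteq U_{p-1}(j')\qquad\text{for } j\in S_{p-1},\ j'\in S_p. \tag{6}$$

Take an outcome of this test, and let $D$ be its cut from Lemma 4. We show by induction on $p$ that $D\in U_p(j)$ for some $j\in S_p$. For $p=0$ this holds because $g$ suits the session in $S_0$.

Let $p\ge1$. By the induction hypothesis and (6), every session in $S_p$ has at least $q+p-1$ markers of size at least $v_{p-1}$. At most $\beta g/v_{p-1}=2\beta^p$ sessions have $y_j\ge v_{p-1}$. By Lemma 4(a), fewer than $g/v_p=2\beta^p$ of the others have $y_j-z_j>v_p$. Hence some $j\in S_p$ has
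$$v_p\le y_j-v_p\le z_j\le y_j<v_{p-1}.$$
This is a further marker, so $D\in U_p(j)$.

But $U_P(j)$ is empty, since a session has only $q+P-1$ markers. This is a contradiction. □

It remains to find a small set of scales. Part (c) below is the reason why the exponent is $1/(2k-1)$ rather than $1/(2k)$.

**Lemma 6** *Let $n=\lceil\log_2\beta\rceil$. In Lemma 5 we may take*

*(a) $\Gamma=\{1\}$ for maxmin fairness with strictly increasing utility functions,*

*(b) $\Gamma=\{1,2,4,\dots,2^{kn}\}$ for maxmin fairness with general utility functions,*

*(c) $\Gamma=\{1,2,4,\dots,2^{n}\}$ for maximal fairness.*

**Proof of Lemma 6:** (a) If $u$ is strictly increasing and $u(g)\in D$, then $\mathrm{lo}(D)=g$.

(b) Suppose that $g$ does not suit the menu. Then some cut contains the utility of a layer $b\in[2g,\beta g]$, but not that of any layer in $[g/2,g]$ of any class. So $b$ has smaller utility than all layers in $[g/2,g]$.

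Start with $g_0=1$. If $g_p$ does not suit the menu, let $b_{p+1}$ be such a layer, and let $g_{p+1}$ be the least power of two that is at least $b_{p+1}$. Then $g_{p+1}\le2^ng_p$ and $b_{p+1}\in[g_{p+1}/2,g_{p+1}]$. If none of $g_0,\dots,g_k$ suits the menu, we get layers $b_1<\dots<b_{k+1}$ with strictly decreasing utilities. Two of them belong to the same class, which is impossible.

(c) Index the classes by $c$, and put $f(v)=\min_c u_c(v)$. This function is nondecreasing. From the definition of $\mathrm{hi}$,
$$\mathrm{hi}_c(D)\ge v\qquad\text{whenever } v\le g\text{ and }u_c(v)\in D. \tag{7}$$
Either $f(g/2)<f(g)$ for some $g\in\{2,4,\dots,2^n\}$, or $f(g)=f(\beta g)$ for $g=1$. We show that this $g$ suits the menu.

Let $y\in[2g,\beta g]$ be a layer of class $c$, and let $u_c(g)\in D$. Then $f(g)\in D$, and $\mathrm{hi}_c(D)\ge g$ by (7). We need a second marker of size at least $g/2$.

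1. Let $f(g/2)<f(g)$, and choose $c'$ with $u_{c'}(g/2)=f(g/2)$. If $c'\ne c$, then $\mathrm{hi}_{c'}(D)\ge g/2$ by (7). If $c'=c$, then $u_c(g/2)<u_c(g)$. So class $c$ has a layer in $(g/2,g]$, and $\mathrm{lo}_c(D)>g/2$.
2. Let $f(g)=f(\beta g)$, and choose $c'$ with $u_{c'}(\beta g)=f(g)$. We have $c'\ne c$, because $u_c(\beta g)\ge u_c(y)>u_c(g)\ge f(g)$. Also $u_{c'}(g)\in D$, so $\mathrm{hi}_{c'}(D)\ge g$ by (7). □

**Proof of Theorems 1 and 2:** Only the lower bounds remain. In the three cases of Lemma 6, Lemma 5 gives respectively
$$N<5\beta^k,\qquad N<25k\,\beta^k\ln N,\qquad N<25\,\beta^{2k-1}\ln N .$$
For the last two, use $n+1\le5\ln N$ if $\beta\le N$. They are trivial if $\beta>N$. The lower bounds follow from $\beta\le7P\alpha$ and $(25k)^{1/k}\le25$. □

### 5.4 Proof of the Theorem on the Number of Classes

Lemma 5 loses a factor of order $k$, which matters when $\alpha$ is small. We therefore use a random test. We need the following Chernoff bounds [6] for a sum $X$ of independent random variables with values in $[0,1]$. If $EX\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$. Also, $\Pr(X\le EX/2)\le e^{-EX/8}$.

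**Proof of Theorem 3:** The value $k=1+\lceil5\ln N/(4\ln\alpha)\rceil$ satisfies (1) and is at most $4\ln N/\ln\alpha$. This gives the upper bound.

For the lower bound it suffices to consider maximal fairness. Suppose that $\alpha$ is achievable with $k\le\ln N/(640\ln\alpha)$. Put $m=N^{1/4}$, $R=16k$, and $a_p=\alpha^{-10p}$ for $p=1,\dots,R$. Then $a_p\ge1/m$. Also $R\le m^2$, since $\ln\alpha\ge1/(2m)$. The intervals $I_p=[a_p/\alpha,\ \alpha^8a_p]$ are disjoint and lie in $[0,1]$.

Apply Lemma 3 to all tests with demands in $\{a_1,\dots,a_R\}$ and capacity $\alpha\Delta$, where $\Delta$ is the total demand. Define the markers with $g=1$.

Independently for every session, choose the demand $a_p$ with probability $m/(Na_p)$, and omit the session with the remaining probability. Each of these $R$ probabilities is at most $1/m^2$, so this is possible. We have $E\Delta=16km$. Call a session *matched* at $D$ if, for some $p$, it has demand $a_p$ and a marker in $I_p$. Let $X_D$ be the total demand of the matched sessions. Since a session has $2k$ markers, $EX_D\le2km$.

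As $D$ grows, every marker enters and leaves every $I_p$ at most once. So there are at most $4kNR+1\le N^2$ distinct random variables $X_D$. For large $N$ we have $(N^2+1)e^{-2m/3}<1$. Hence some test satisfies
$$\Delta>8km\qquad\text{and}\qquad X_D<4km<\Delta/2\ \text{ for all } D. \tag{8}$$

Take an outcome of this test, and its cut $D$. We have $\sum_j(y_j-d_j)\le(\alpha-1)\Delta$ and $\alpha^8-1\ge8(\alpha-1)$. So the sessions with $y_j>\alpha^8d_j$ have total demand at most $\Delta/8$. The other sessions have $y_j\le1$. By Lemma 4(a), those among them with $z_j<d_j/\alpha$ have total demand at most $\alpha/(\alpha-1)\le1+m<\Delta/4$. All remaining sessions are matched. Thus $X_D\ge5\Delta/8$, contrary to (8). □

### 5.5 Proof of the Theorem on One Utility Function per Session

We average over the scale. Few sessions can have a layer just below a given rate, so most sessions must be inside a long step at that rate. We then bound how densely long steps can begin.

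**Proof of Theorem 4:** The value $\alpha=N$ satisfies (1) for $k=1$. For the converse, let $0<\delta<1$. Say that a test *favors* $i$ if $d_i=(1-\delta)C/\alpha$ and all other demands are $\delta C/(\alpha N)$. Take $N$ tests with $C=1$ and all sessions present, one favoring each session. Under maxmin fairness their outcomes coincide, by uniqueness. So $\alpha\ge(1-\delta)N$, and the first assertion follows.

Now consider maximal fairness. Lemma 2 with $\sigma=N/\ln^2N$ and $\alpha=\sigma+1+N/\ln\sigma$ gives
$$N/\alpha_{\rm mf}(N,1)\ge\ln N-2\ln\ln N-O(1).$$

For the reverse inequality, let $\alpha$ be achievable and put $A=\alpha+1$. By Theorem 2, $A$ is large when $N$ is large. Fix $\Lambda>1$, and choose $\delta>0$ with $(1+\delta)\alpha<(1-\delta)A$. Apply Lemma 3 to all favoring tests whose capacities are powers of $1+\delta$ in $[1,2A\Lambda]$. Then, for every $v\in[1/A,2\Lambda]$, every set $S$ and every $i\in S$, there is a maximally fair allocation $y$ among $S$ on a link of capacity at most $Av$, with $y_i>v$. This has two consequences.

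First, taking $S=\{i\}$ shows that every session has a layer in $(v,Av]$.

Second, let $z_j$ be a layer of $j$ for each $j\in S$, and let $i$ maximize $u_j(z_j)$. Then
$$y_i\ge z_i+\max_j z_j\quad\text{implies}\quad\sum_{j\ne i}z_j\le Av-y_i. \tag{9}$$
Indeed, if some $y_j<z_j$, then lowering $i$ to $z_i$ and raising $j$ to $z_j$ would be fairer.

Let $b\in[1,\Lambda]$. Apply (9) to all sessions, with $z_j$ the largest layer of $j$ not exceeding $b$, and with $v=2b$. We get $\sum_jz_j\le2Ab$. So at most $16A$ sessions have $z_j\ge b/8$.

A *step* is a pair of consecutive layers $a<\rho a$ of one session, with $\rho\ge8$ and $1/A\le a\le\Lambda$. There are finitely many steps. By the first consequence, all steps have $\rho\le A$, and every session with $z_j<b/8$ has a step with $8a<b<\rho a$. Integrating over $\ln b$ gives
$$(N-16A)\ln\Lambda\le\sum_{\rm steps}\ln(\rho/8). \tag{10}$$

Give a step the weight $w=1+\rho/A\le2$. For $\theta\in[8,A]$, let $W(\theta)$ be the total weight of the steps with $\rho\ge\theta$. Given $b>0$, consider those among them with $4b/\theta<a/w\le b$. They satisfy $a\le2b$ and $\rho a>4b$, so they belong to distinct sessions.

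Apply (9) to their lower ends, with $v=z_i$. If $(a,\rho a)$ is the step of $i$, then $y_i\ge\rho a\ge a+2b$. Hence the other lower ends sum to at most $(A-\rho)a\le Aa/w\le Ab$. All the lower ends therefore sum to at most $(A+2)b$.

Divide this inequality by $b^2$, and integrate over $b\in[1/(2A),A\Lambda]$. A step is counted for $a/w\le b<\theta a/(4w)$, and contributes $w(1-4/\theta)$. Thus
$$W(\theta)\le\frac{(A+2)\ln(2A^2\Lambda)}{1-4/\theta}. \tag{11}$$

Put $\rho_0=A/\ln A$. For large $A$ we have $\ln(\rho_0/8)\ge\frac12\ln A$. So a step with $\rho>\rho_0$ has $\ln(\rho/\rho_0)\le\rho/(2\rho_0)\le(w-1)\ln(\rho_0/8)$. It follows that every step satisfies $\ln(\rho/8)\le w\ln(\min(\rho,\rho_0)/8)$. By (10) and (11),
$$(N-16A)\ln\Lambda\le\int_8^{\rho_0}W(\theta)\,\frac{d\theta}{\theta}\le(A+2)\ln(2A^2\Lambda)\ln\rho_0 .$$
Letting $\Lambda\to\infty$ gives $N\le16A+(A+2)\ln(A/\ln A)$.

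Finally, let $\alpha$ decrease to $\alpha_{\rm mf}(N,1)$, which is $\Theta(N/\ln N)$ by Theorem 2. We obtain $N/\alpha_{\rm mf}(N,1)\le\ln N-2\ln\ln N+O(1)$. □

## 6 Conclusion and Discussion

We have measured how closely a fair allocation of utilities can approach an arbitrary target when the receivers of a session share a few utility functions. A logarithmic number of linear functions gives any fixed accuracy in every network. With a fixed number $k\ge2$ of classes, maximal fairness has a polynomially smaller loss than maxmin fairness. This advantage relies on the operator selecting the allocation. Theorem 2 makes no claim about the other maximally fair allocations of the same utilities.

Several questions remain open. Our bounds on the loss leave a factor of order $k$. For maxmin fairness with general utility functions and $k\ge2$, they also leave a factor $(\log N)^{1/k}$. Lexicographic optimality lies between the two notions studied here, and we have not determined its exponent for $k\ge2$. It would also be interesting to know whether prices can induce the receivers to choose suitable classes themselves.

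## References

[1] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas and A. A. Voudouris. Peeking behind the ordinal curtain: improving distortion via cardinal queries. *Artificial Intelligence*, 296, 2021.

[2] D. Bertsekas and R. Gallager. *Data Networks*. Prentice-Hall, 1987.

[3] L. Blumrosen, N. Nisan and I. Segal. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research*, 28, 2007.

[4] Z. Cao and E. Zegura. Utility max-min: an application-oriented bandwidth allocation scheme. *Proceedings of IEEE INFOCOM*, 1999.

[5] C. P. Chambers and F. Echenique. On the consistency of data with bargaining theories. *Theoretical Economics*, 9, 2014, pp. 137–162.

[6] D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*, Chapter 1. Cambridge University Press, 2009.

[7] C.-Y. Hong, S. Kandula, R. Mahajan, M. Zhang, V. Gill, M. Nanduri and R. Wattenhofer. Achieving high utilization with software-driven WAN. *Proceedings of ACM SIGCOMM*, 2013.

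[8] S. Low and D. Lapsley. Optimization flow control, I: basic algorithm and convergence. *IEEE/ACM Transactions on Networking*, 7(6), 1999.

[9] K. Nagaraj, D. Bharadia, H. Mao, S. Chinchali, M. Alizadeh and S. Katti. NUMFabric: fast and flexible bandwidth allocation in datacenters. *Proceedings of ACM SIGCOMM*, 2016.

[10] P. Namyar, B. Arzani, S. Kandula, S. Segarra, D. Crankshaw, U. Krishnaswamy, R. Govindan and H. Raj. Solving max-min fair resource allocations quickly on large graphs. arXiv:2310.09699, 2023.

[11] S. Sarkar and K. N. Sivarajan. Fairness in cellular mobile networks. *Proceedings of the 34th Allerton Conference on Communication, Control and Computing*, 1996, pp. 457–469.

[12] S. Sarkar and L. Tassiulas. Fair allocation of utilities in multirate multicast networks. Journal version in *IEEE Transactions on Automatic Control*, 47(6), 2002.
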